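# THE SIZE OF APPROXIMATELY TOTALLY DUAL INTEGRAL SYSTEMS FOR THE $b$-MATCHING POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of valid inequalities with integral coefficients, in the original variables, is called $\rho$-TDI if every integral objective function has an integral dual solution of value at most $\rho$ times the optimum. For each fixed $\rho$ with $1<\rho<2$ and every $b$, the least size of a $\rho$-TDI system for the $b$-matching polyhedron of a complete graph is determined up to a polynomial factor. When $b$ is constant, this size is exponential in the number of nodes, with base $\max_{0\le z\le1}(1+z^{\rho-1})/(1+z)$. Exponential size is also needed for some graphs of bounded degree when $\rho<2$, and for some planar graphs with suitable $b$ when $\rho<3/2$. Both thresholds are sharp.

## 1. Introduction

A totally dual integral (TDI) system turns the description of an integer polyhedron into a min-max theorem with integral solutions on both sides. The smaller the system, the fewer objects the minimum has to use.

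Schrijver [17] showed that a full dimensional rational polyhedron has exactly one minimal TDI system with integral left-hand sides. For the $b$-matching polyhedron this system was found by Cook [6] and Pulleyblank [15], after Cunningham and Marsh [9] had treated 1-matchings. Cook and Pulleyblank [8] extended the result to capacitated $b$-matchings.

On a graph with $n$ nodes, the minimal system can have nearly $2^n$ inequalities. On the other hand, the $n$ node inequalities alone give integral dual solutions of value at most twice the optimum. This paper measures what lies between these extremes. It allows any valid inequalities with integral coefficients in the edge variables, and asks for integral dual solutions within a factor $\rho$ of the optimum. The results are as follows.

* For complete graphs, fixed $1<\rho<2$ and arbitrary $b$, a product formula gives the least number of inequalities up to a factor polynomial in $n$ (Theorems 3 and 4). For ordinary matchings and $\rho=3/2$, the answer is $((1+\sqrt2)/2)^n$ up to such a factor.
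* For complete graphs and $b\equiv2$, the least number of inequalities giving *additive* error $d$ is within $n^2$ of the least size of a binary covering code of length $n$ and radius $d$ (Theorem 5).
* For every graph and every $b$, if some $N$ inequalities give the factor $1+\varepsilon^2$, then the standard inequalities on sets of $O(\varepsilon^{-1}\log(nN))$ nodes give the factor $1+13\varepsilon$ (Theorem 6).
* A fixed factor below 2 can require exponential size on graphs of bounded degree. For planar graphs with arbitrary $b$, the worst case changes from exponential to polynomial at $\rho=3/2$ (Theorems 7 and 8).

The closest earlier lower bounds are those of Rothvoss [16], Braun and Pokutta [3], and Sinha [19] on relaxations of the matching polyhedron. These bounds allow extra variables, which are not allowed here, but they concern fractional dual solutions. In that setting it is well known that $n^{O(1/\varepsilon)}$ inequalities give the factor $1+\varepsilon$, so no superpolynomial bound is possible for a fixed factor above 1. With integral dual solutions, the size turns out to be exponential for every fixed factor below 2.

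Abdi, Cornuéjols, Guenin and Tunçel [1] and Guenin and Tunçel [11] relax total dual integrality in a different way, keeping optimality and admitting certain denominators. The factor given by the node inequalities alone is closely tied to the integrality gap for vertex covers, studied by Hochbaum [12] and Singh [18].

## 2. Approximately TDI linear systems

Let $P\subseteq\mathbb R^m_+$ be a rational polytope containing $0$, and let $\nu(c)=\max\{cx:x\in P\}$. An *integral system* for $P$ is a finite system $Ax\le\beta$ of inequalities valid for $P$, with $A$ integral. Its *size* is its number of rows. The inequalities $x\ge0$ are always available and are not counted. Let

$$\tau(c)=\min\{y\beta:\ yA\ge c,\ y\ge0,\ y\text{ integral}\},$$

with $\tau(c)=\infty$ if there is no such $y$. Clearly $\tau(c)\ge\nu(c)$.

The system is *$\rho$-TDI* if $\tau(c)\le\rho\,\nu(c)$ for every integral $c$. It is *TDI within $d$* if $\tau(c)\le\nu(c)+d$ for every integral $c$. Thus it is 1-TDI exactly when, together with $x\ge0$, it is a TDI defining system for $P$.

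Some condition on the coefficients is needed, since Giles and Pulleyblank [10] showed that scaling makes any rational system TDI. Integrality of $A$ is the condition under which the minimal system is unique.

The following theorem will allow arbitrary integral rows to be handled.

**THEOREM 1** (Cook, Fonlupt and Schrijver [7]). *Let a TDI system with integral left-hand sides define a full dimensional polyhedron in $\mathbb R^m$. For each integral objective function with a finite maximum, the dual has an integral optimal solution with at most $2m-1$ nonzero components.*

## 3. $b$-matchings and covers

Throughout, $G$ is a simple graph with node set $V$, with $n=|V|\ge4$ and at least one edge, and $b=(b_i:i\in V)$ is a vector of positive integers. Write $\delta(i)$ for the set of edges at node $i$, and $\gamma(S)$ for the set of edges inside $S\subseteq V$. Put

$$b(S)=\sum_{i\in S}b_i,\qquad w(S)=\lfloor b(S)/2\rfloor .$$

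The polyhedron $P(G,b)$ is the convex hull of the nonnegative integral vectors satisfying the *node inequalities*

$$x(\delta(i))\le b_i\qquad(i\in V).\tag{3.1}$$

It is full dimensional, and it satisfies the *set inequalities*

$$x(\gamma(S))\le w(S)\qquad(S\subseteq V).\tag{3.2}$$

Let $N_\rho(G,b)$ be the least size of a $\rho$-TDI integral system for $P(G,b)$.

**THEOREM 2** (Cook [6], Pulleyblank [15]). *The minimal TDI defining system for $P(G,b)$ with integral left-hand sides consists of $x\ge0$ and certain of the inequalities (3.1) and (3.2).*

The sets that occur are characterized in [6] by means of $b$-critical and $b$-bicritical subgraphs. Only the form of the inequalities is needed here.

The next definition extends one from Cook's proof of minimality. A *cover* of an integral vector $c$ is a pair $(Q,\mathcal T)$, where $Q$ is a multiset of nodes and $\mathcal T$ is a multiset of subsets of $V$, such that

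$$\sum_{i\in Q}\chi^{\delta(i)}+\sum_{T\in\mathcal T}\chi^{\gamma(T)}\ge c .$$

Here $\chi$ denotes an incidence vector. The *weight* of the cover is $\sum_{i\in Q}b_i+\sum_{T\in\mathcal T}w(T)$, and it is at least $\nu(c)$. Covers are added by taking multiset unions. A *cover of $S\subseteq V$* means a cover of $\chi^{\gamma(S)}$. As in [6], these are the only objective functions used in the lower bounds. Note that $\nu(\chi^{\gamma(S)})\le w(S)$.

By Theorems 1 and 2, every integral $c$ has a cover of weight $\nu(c)$ that uses at most $n^2$ distinct nodes and sets, all taken from the minimal TDI system. Given an integral system of size $N$, fix such a cover for the left-hand side of each row. Call these the *row covers*, and call the family of all sets occurring in them the *list* of the system. The list has at most $n^2N$ members.

**LEMMA 1.** *If $\tau(c)$ is finite, then some sum of row covers is a cover of $c$ of weight at most $\tau(c)$.*

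*Proof.* The cover of a row $ax\le\beta_0$ has weight $\nu(a)\le\beta_0$. Add the row covers with the multiplicities given by an integral dual solution of value $\tau(c)$. □

In particular, a $\rho$-TDI system of size $N$ yields a $\rho$-TDI subsystem of the minimal TDI system of size at most $n^2N$.

**LEMMA 2.** *Let $\mathcal L$ be a family of subsets of $V$, and let $\rho\ge1$. Suppose every $S\subseteq V$ has a cover of weight at most $\rho\,w(S)$ whose sets belong to $\mathcal L$. Then (3.1), together with (3.2) for the sets in $\mathcal L$, is $\rho$-TDI.*

*Proof.* Take a cover of $c$ of weight $\nu(c)$, and replace each of its sets by the given cover of that set. □

All but one of the nodes of a nonempty set $S$ form a cover of $S$ of weight at most $b(S)-1\le2w(S)$. So (3.1) is 2-TDI.

For any two sets $S$ and $T$, the pair $(S\setminus T,\{T\})$ is a cover of $S$. Its weight is

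$$b(S\setminus T)+w(T)=\left\lfloor\frac{b(S)+b(S\triangle T)}2\right\rfloor ,\tag{3.3}$$

where $\triangle$ denotes symmetric difference. In a complete graph, every cover of $S$ that is cheaper than all covers by nodes alone contains a pair of this kind. To state this, let $m(S)=\max\{b_i:i\in S\}$, with $m(\varnothing)=0$.

**LEMMA 3.** *Let $G$ be complete, and let $(Q,\mathcal T)$ be a cover of $S$ of weight $W<b(S)-m(S)$. Then $\mathcal T$ has a member $T$ such that $b(T)>b(T')$ for every other member $T'$, and*

$$b(S\triangle T)\le2W-b(S)+1 .$$

*Proof.* First let $R$ be any set of at least two nodes. Let $\mathcal F$ be a multiset of proper subsets of $R$, each with at least two nodes, such that every pair of nodes of $R$ lies in some member. It will be shown by induction on $|R|$ that

$$\sum_{F\in\mathcal F}(b(F)-1)\ge2b(R)-3 .\tag{3.4}$$

No such $\mathcal F$ exists when $|R|=2$. Let $|R|\ge3$ and fix $v\in R$. The members containing $v$ have union $R$, so there are at least two of them. If $R\setminus\{v\}$ is a member, the sum is at least

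$$(b(R)-b_v-1)+(b(R)-b_v)+2(b_v-1)=2b(R)-3 .$$

Otherwise, delete $v$ from all members and discard any singletons. This lowers the sum by at least $2b_v$, and the induction hypothesis applies to $R\setminus\{v\}$. So (3.4) holds.

Now let $R$ be the set of nodes of $S$ not in $Q$. The bound on $W$ gives $|R|\ge2$. If no member of $\mathcal T$ contains $R$, apply (3.4) to those intersections $T\cap R$ that have at least two nodes. This gives $W\ge b(S\setminus R)+b(R)-3/2$. Since $W$ is an integer, $W\ge b(S)-1$, a contradiction.

So some member $T$ contains $R$. Then $S\setminus T\subseteq Q$, and (3.3) gives the stated inequality. A second member $T'$ with $b(T')\ge b(T)$ would give $W\ge b(S\setminus T)+2w(T)\ge b(S)-1$, again a contradiction. □

From each row cover that contains a set, choose one set $T$ with $b(T)$ largest, and call it a *leading set*. There are at most $N$ leading sets. If the cover in Lemma 3 is a sum of row covers, then the set given by that lemma is a leading set.

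## 4. The least size of a system

For $0<\theta<1$, let

$$\Phi_\theta(b)=\max_{0\le z\le1}\ \prod_{i\in V}\frac{1+z^{\theta b_i}}{1+z^{b_i}} .$$

It will be shown that $N_{1+\theta}(K_n,b)$ equals $\Phi_\theta(b)$ up to a polynomial factor.

In view of (3.3), the upper bound calls for a small family containing a set close to each $S$. Random choice and exponential tilting are the usual tools for such problems in rate-distortion theory (see Kontoyiannis [14]). Here the radius depends on $S$ and the weights $b_i$ are unrestricted. An argument with pivotal nodes keeps the loss polynomial in $n$, whatever the weights.

**LEMMA 4.** *There is a family $\mathcal L_0$ of at most $64n^4(8n)^{1/(1-\theta)}\Phi_\theta(b)$ subsets of $V$ such that every $S\subseteq V$ satisfies $b(S\triangle T)\le\theta\,b(S)$ for some $T\in\mathcal L_0$.*

*Proof.* Write $\Phi=\Phi_\theta(b)$, and note that $\Phi\ge1$. Let

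$$q(t)=\frac12\left(1-\frac{\tanh\theta t}{\tanh t}\right)\quad(t>0),\qquad q(0)=\frac{1-\theta}2 .$$

This function is continuous and takes values in $(0,1/2)$. It is decreasing, because the quotient has logarithmic derivative $2\theta/\sinh2\theta t-2/\sinh2t>0$.

For $\lambda\ge0$, put

$$q_i=q(\lambda b_i),\qquad z_i=e^{-2\lambda b_i},\qquad a_i=\frac{1+z_i^\theta}{1+z_i}.$$

Then $a_i\le2$ and $\prod a_i\le\Phi$. Moreover,

$$(1-q_i)+q_iz_i=\frac1{a_i},\qquad q_i+(1-q_i)z_i=\frac{z_i^\theta}{a_i}.\tag{4.1}$$

Indeed, the sum of these two equations follows from the definition of $a_i$, and their difference follows from that of $q_i$.

Let $\mu_\lambda$ be the distribution of a random set $T$ that contains each node $i$ independently with probability $q_i$. Fix $S$, let $f(T)=b(S\triangle T)-\theta b(S)$, and call $T$ *good* if $f(T)\le0$. It will be shown that, for some $\lambda$,

$$\mu_\lambda(T\text{ is good})\ge\frac{(8n)^{-1/(1-\theta)}}{4n\Phi}.\tag{4.2}$$

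Define

$$\tilde\mu_\lambda(T)=\mu_\lambda(T)\,e^{-2\lambda f(T)}\prod_{i\in V}a_i .$$

By (4.1), this is again a product probability distribution. Under it, node $i$ lies in $S\triangle T$ with probability

$$p_i=\begin{cases}a_iq_iz_i&\text{if }i\notin S,\\ a_i(1-q_i)z_i^{1-\theta}&\text{if }i\in S.\end{cases}$$

In both cases $p_i\le2z_i^{1-\theta}$. Hence the $\tilde\mu_\lambda$-probability of the good set $T=S$ tends to 1 as $\lambda\to\infty$. Also $\tilde\mu_0=\mu_0$. If $\mu_0(T\text{ is good})\ge1/2$, then (4.2) holds with $\lambda=0$. Otherwise, by continuity, $\lambda$ can be chosen so that $\tilde\mu_\lambda(T\text{ is good})=1/2$.

Call $i$ *pivotal* if exactly one of $T$ and $T\triangle\{i\}$ is good. This event does not depend on whether $i\in T$. Let $I_i$ be its probability under $\tilde\mu_\lambda$. The Efron–Stein inequality [2] bounds the variance of a function of independent variables by the sum of its expected variances in the separate variables. Applied to the indicator of the good sets, it gives

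$$\frac14\le\sum_{i\in V}p_i(1-p_i)I_i .$$

Choose $i$ with $p_i(1-p_i)I_i\ge1/(4n)$. Then $p_i\ge1/(4n)$, and so $z_i\ge(8n)^{-1/(1-\theta)}$.

The event that $i$ is pivotal and $i\notin S\triangle T$ has $\tilde\mu_\lambda$-probability $(1-p_i)I_i\ge1/(4n)$. On this event $-b_i<f(T)\le0$. Thus $T$ is good and $\mu_\lambda(T)\ge\tilde\mu_\lambda(T)z_i/\Phi$. This proves (4.2).

It remains to remove the dependence of $\lambda$ on $S$. Round each $q_i$ up to a multiple of $1/n$. Since $q_i<1/2$, the probability of every set is multiplied by at least $(1-2/n)^n\ge1/16$. As $\lambda$ increases, each rounded value decreases through at most $n$ values. So at most $n^2$ rounded distributions arise. Under their average, for every $S$, a random set is good with probability at least

$$\pi=\frac{(8n)^{-1/(1-\theta)}}{64n^3\Phi}.$$

Draw $\lfloor n/\pi\rfloor$ sets independently from this average. The probability that some $S$ has no good set among them is at most $2^ne^{-(n-1)}<1$. □

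**THEOREM 3.** *For every $G$, every $b$, and $0<\theta<1$,*

$$N_{1+\theta}(G,b)\le(8n)^{6+1/(1-\theta)}\,\Phi_\theta(b).$$

*Proof.* Let $\mathcal L$ consist of the sets that differ in at most two nodes from a member of $\mathcal L_0$. Then $|\mathcal L|\le n^2|\mathcal L_0|$.

If $S\in\mathcal L$, then $(\varnothing,\{S\})$ is a cover of $S$ of weight $w(S)$. Otherwise, take the set given by Lemma 4 and correct two of the nodes at which it differs from $S$. This gives $T\in\mathcal L$ with $b(S\triangle T)\le\theta b(S)-2$. By (3.3), $S$ has a cover of weight at most

$$\frac{(1+\theta)b(S)-2}2\le(1+\theta)\frac{b(S)-1}2\le(1+\theta)w(S).$$

Lemma 2 now gives a $(1+\theta)$-TDI system of size at most $n+n^2|\mathcal L_0|$. □

For complete graphs, no choice of integral inequalities does better by more than a polynomial factor.

**THEOREM 4.** *For every $b$ and $0<\theta<1$,*

$$N_{1+\theta}(K_n,b)\ge\tfrac12(2n)^{-2/\theta}\,\Phi_\theta(b)-1 .$$

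*Proof.* Take a $(1+\theta)$-TDI system of size $N$. Let $\mathcal M$ consist of its leading sets and the empty set. Then every $S\subseteq V$ satisfies

$$b(S\triangle T)\le\theta\,b(S)+2m(S)\quad\text{for some }T\in\mathcal M.\tag{4.3}$$

To see this, use Lemma 1 to obtain a cover of $S$ of weight $W\le(1+\theta)b(S)/2$. If $W<b(S)-m(S)$, then Lemma 3 gives a leading set $T$ with $b(S\triangle T)\le\theta b(S)+1$. Otherwise $b(S)-m(S)\le(1+\theta)b(S)/2$, which is (4.3) with $T=\varnothing$.

Fix $0<z\le1$, and let $U=\{i:z^{\theta b_i}\ge1/(2n)\}$. If $S\subseteq U$, then $z^{m(S)}\ge(2n)^{-1/\theta}$. So (4.3) gives

$$z^{\theta b(S)}\le(2n)^{2/\theta}\sum_{T\in\mathcal M}z^{b(S\triangle T)} .$$

For each $T$, the sum of $z^{b(S\triangle T)}$ over all $S\subseteq V$ equals $\prod_{i\in V}(1+z^{b_i})$. Summing over $S\subseteq U$ therefore yields

$$\prod_{i\in U}(1+z^{\theta b_i})\le(2n)^{2/\theta}(N+1)\prod_{i\in V}(1+z^{b_i}).$$

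The factors $1+z^{\theta b_i}$ with $i\notin U$ have product at most $(1+1/(2n))^n<2$. Maximizing over $z$ completes the proof. □

Let

$$\alpha_\theta=\max_{0\le z\le1}\frac{1+z^\theta}{1+z}.$$

Then $1<\alpha_\theta<2$, and $\alpha_{1/2}=(1+\sqrt2)/2$. Clearly $\Phi_\theta(b)\le\alpha_\theta^n$, with equality when $b$ is constant.

**COROLLARY 1.** *Fix $0<\theta<1$. The maximum of $N_{1+\theta}(G,b)$ over all graphs with $n$ nodes and all $b$ is $\alpha_\theta^n$, up to a factor polynomial in $n$. The same estimate holds for $N_{1+\theta}(K_n,b)$ for each constant $b$, and in particular for 1-matchings.*

For 2-matchings and additive error, a more precise answer is possible. Let $K(n,d)$ be the least size of a family of subsets of $V$ such that every $S\subseteq V$ has $|S\triangle T|\le d$ for some member $T$. Such a family is a binary covering code of radius $d$ [5].

**THEOREM 5.** *Let $b\equiv2$, and let $d\ge0$ be an integer. The least size $N$ of an integral system for $P(K_n,b)$ that is TDI within $d$ satisfies*

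$$K(n,d)-n^2\le N\le K(n,d)+n .$$

*Proof.* Take a cover $(Q,\mathcal T)$ of $c$ of weight $\nu(c)$. Define the *load* $\ell_i$ of node $i$ to be twice its multiplicity in $Q$ plus the number of members of $\mathcal T$ containing it. The weight of the cover is $\sum\ell_i$, and $\ell_u+\ell_v\ge2c_{uv}$ for each edge $uv$.

Take each node $i$ with multiplicity $\lfloor\ell_i/2\rfloor$, together with the single set $S$ of nodes of odd load. This covers $uv$ exactly $\lfloor(\ell_u+\ell_v)/2\rfloor$ times, so it is a cover of $c$ of the same weight. By (3.3), replacing $S$ by a set $T$ and the nodes of $S\setminus T$ raises the weight by $|S\triangle T|$. So the node inequalities and the set inequalities of a covering code of radius $d$ are TDI within $d$.

Conversely, take a system of size $N$ that is TDI within $d$. If $|S|\ge d+3$, then Lemma 1 gives a cover of $S$ of weight at most $|S|+d<2|S|-2$. By Lemma 3, some leading set $T$ satisfies $2|S\triangle T|\le2d+1$. Every smaller $S$ is within distance $d$ of a set with at most two nodes. Hence $K(n,d)\le N+n^2$. □

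For example, when $n=2^r-1$, the Hamming code gives a system with additive error 1 and size $2^n/(n+1)+n$. This is optimal up to $O(n^2)$ inequalities.

## 5. Arbitrary graphs and small sets

Let $\mathcal A_k$ be the system consisting of (3.1) and the inequalities (3.2) with $2\le|S|\le k$. Its size is at most $n^k$. For factors near 1, these systems can stand in for all others on each individual graph, at the cost stated in the next theorem.

The statement is similar in spirit to the theorem of Chan, Lee, Raghavendra and Steurer [4] that compares general linear programs for constraint satisfaction with Sherali–Adams relaxations. Their proof also uses a random restriction.

**THEOREM 6.** *Let $0<\varepsilon<1$. If $P(G,b)$ has a $(1+\varepsilon^2)$-TDI integral system of size $N$, then $\mathcal A_k$ is $(1+13\varepsilon)$-TDI for*

$$k=\left\lceil8\varepsilon^{-1}\ln(3n^3N)\right\rceil .$$

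*Proof.* For each set $T$ in the list of the system, order its nodes by nonincreasing $b_i$. Cut this sequence into consecutive blocks of $k$ nodes, the last of which may be shorter. Call the first block the *head* of $T$, and let $T^*$ be the rest of $T$. Altogether there are at most $n^3N$ full blocks.

Fix $S$ with $|S|\ge2$, so that $b(S)\le3w(S)$. Choose $D\subseteq V$ by including each node independently with probability $\varepsilon$. By the Chernoff bound, a full block has fewer than $\varepsilon k/2$ nodes in $D$ with probability at most $e^{-\varepsilon k/8}\le1/(3n^3N)$. By Markov's inequality, $b(S\cap D)>2\varepsilon b(S)$ with probability at most $1/2$. So $D$ can be fixed such that every full block has at least $\varepsilon k/2$ nodes in $D$, and

$$b(S\cap D)\le6\varepsilon\,w(S).\tag{5.1}$$

If $B$ and $B'$ are consecutive blocks of $T$, then

$$b(B\cap D)\ge\frac{\varepsilon k}2\min_{i\in B}b_i\ge\frac\varepsilon2\,b(B').$$

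Summing gives $b(T\cap D)\ge\varepsilon b(T^*)/2$. If $T^*$ is nonempty, then also $b(T\cap D)\ge\varepsilon k/2\ge2$, and so $\lfloor b(T\cap D)/2\rfloor\ge b(T\cap D)/3$. It follows that every $T$ in the list satisfies

$$w(T)-w(T\setminus D)\ge\frac\varepsilon6\,b(T^*).\tag{5.2}$$

Let $\nu'=\nu(\chi^{\gamma(S\setminus D)})$, so that $\nu'\le w(S)$. By Lemma 1, $S\setminus D$ has a cover $(Q,\mathcal T)$ of weight at most $(1+\varepsilon^2)\nu'$ whose sets are in the list. Deleting the nodes of $D$ from all these sets leaves a cover of $S\setminus D$, which must have weight at least $\nu'$. Hence, by (5.2),

$$\sum_{T\in\mathcal T}b(T^*)\le\frac6\varepsilon\,\varepsilon^2\nu'\le6\varepsilon\,w(S).\tag{5.3}$$

Return to $(Q,\mathcal T)$. Replace each $T$ by its head and add the nodes of $T^*$ to $Q$. Add also the nodes of $S\cap D$ to $Q$. The result is a cover of $S$ whose sets have at most $k$ nodes. By (5.1) and (5.3), its weight is at most $(1+\varepsilon^2+12\varepsilon)w(S)$. Sets with fewer than two nodes contain no edges and can be ignored, so Lemma 2 applies. □

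One consequence is that, in a hereditary class, a suitably uniform subexponential bound already implies a polynomial one.

**COROLLARY 2.** *Let $\mathcal K$ be a class of pairs $(G,b)$ that is closed under taking induced subgraphs. Suppose there are constants $C\ge1$ and $0<\kappa<1$ such that*

$$\ln N_{1+\varepsilon}(G,b)\le C\varepsilon^{-C}n^{1-\kappa}$$

*for all members of $\mathcal K$ and all $0<\varepsilon<1$. Then there is a constant $C'$ such that, for all members and all $0<\varepsilon<1$, the system $\mathcal A_k$ is $(1+\varepsilon)$-TDI whenever $k\ge(2/\varepsilon)^{C'}$.*

*Proof.* Let $a=\kappa/(4C+2)$. Let $S$ be a set of $s\ge4$ nodes containing an edge, and apply Theorem 6 to the subgraph induced by $S$, with $s^{-a}$ in place of $\varepsilon$. This gives a cover of $S$ of weight at most $(1+13s^{-a})w(S)$ whose sets have $O(s^{1-\kappa/2})$ nodes. These sets have at most $s/2$ nodes once $s$ exceeds a constant $s_0$.

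Let $k\ge s_0$. By induction on $j$, each $S$ with $|S|\le2^jk$ has a cover whose sets have at most $k$ nodes and whose weight is at most

$$w(S)\prod_{i=0}^{j-1}\left(1+13(2^ik)^{-a}\right)\le w(S)\exp\left(\frac{13k^{-a}}{1-2^{-a}}\right).$$

For a suitable $C'$, the last factor is at most $1+\varepsilon$ whenever $k\ge(2/\varepsilon)^{C'}$. Now apply Lemma 2. □

## 6. Sparse graphs

The lower bounds of this section are exponential in the number of edges, and hence in the dimension of $P(G,b)$. Both use the following count.

**LEMMA 5.** *Let $0<\eta\le1$, let $\sigma(\eta)=4^{-1/\eta}/6$, and let $r$ and $s$ be positive integers with $s\le\sigma(\eta)r$. Let $\mathcal L$ be a family of subsets of an $r$-element set. Suppose that for each $s$-element subset $I$ there is $T\in\mathcal L$ with $|T|\le6s$ and $|T\cap I|\ge\eta s$. Then $|\mathcal L|\ge2^s$.*

*Proof.* Let $t=\lceil\eta s\rceil$. For fixed $T$ with $|T|\le6s$, a uniformly random $I$ satisfies $|T\cap I|\ge t$ with probability at most

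$$\binom st\left(\frac{6s}r\right)^t\le2^s4^{-s}=2^{-s}.\qquad\square$$

Two standard facts about expanders will be used (see [13]). By Friedman's theorem, for each even $\Delta\ge4$ and all large $n$ there is a $\Delta$-regular graph on $n$ nodes whose eigenvalues, other than the largest, have absolute value at most $3\sqrt\Delta$. By the expander mixing lemma, any two disjoint sets of at least $\xi n$ nodes in such a graph are joined by at least $(\Delta\xi^2-3\sqrt\Delta)n$ edges.

**THEOREM 7.** *For each $\rho$ with $1\le\rho<2$ there are $\Delta$ and $\kappa>0$ such that, for all large $n$, some $\Delta$-regular graph $G$ on $n$ nodes has $N_\rho(G,b)\ge2^{\kappa n}$ for every constant vector $b$.*

*Proof.* Put

$$\varepsilon=2-\rho,\qquad L=4/\varepsilon,\qquad\sigma=\sigma(\varepsilon/12),\qquad s=\lfloor\sigma n\rfloor .$$

Apply the facts above with $\xi=\varepsilon\sigma/24$ and $\Delta$ large. For large $n$, this gives a graph $G$ in which any two disjoint sets of at least $\varepsilon s/12$ nodes are joined by more than $Ln$ edges.

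Let $b\equiv h$, and take a $\rho$-TDI system of size $N$. By Lemma 1, each set $S$ of $s$ nodes has a cover $(Q,\mathcal T)$ of weight $W\le(1-\varepsilon/2)hs$ whose sets are in the list. Every set satisfies $w(T)\ge h(|T|-1)/2$. Call $T$ *large* if $|T|>L$. For a large set, $w(T)\ge(1-\varepsilon/4)h|T|/2$.

Let $X$ consist of the nodes of $S$ that are not in $Q$ and lie in at most one large member of $\mathcal T$. Then $W\ge(1-\varepsilon/4)h(s-|X|)$, and so $|X|\ge\varepsilon s/4$.

Partition $X$ into classes, namely the nonempty sets $X\cap T$ for large members $T$, and singletons for the remaining nodes. An edge between different classes must lie in a member of $\mathcal T$ that is not large. Such a member $T$ contains at most $|T|(|T|-1)/2\le Lw(T)/h$ edges. So at most $LW/h\le Ln$ edges join different classes.

If every class had at most $|X|/3$ nodes, the classes could be divided into two groups with at least $|X|/3\ge\varepsilon s/12$ nodes each. This contradicts the choice of $G$. So some class has more than $\varepsilon s/12$ nodes, and for large $n$ it is not a singleton. Thus some $T$ in the list satisfies $|T\cap S|\ge\varepsilon s/12$ and $|T|\le2W/h+1\le6s$. Lemma 5 gives $n^2N\ge2^s$. □

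The threshold 2 is sharp, since (3.1) is 2-TDI. For planar graphs the threshold is $3/2$. The first part of the next theorem is the colouring argument for vertex covers [12], [18]. The second part shows that subexponentially many inequalities cannot improve on it.

**THEOREM 8.** (i) *If $G$ is planar, then $\mathcal A_k$ is $\frac32(1+\frac1k)$-TDI for every $b$ and every $k\ge1$.*

(ii) *For each $\rho$ with $1\le\rho<3/2$ there is $\kappa>0$ such that, for all large even $n$, some planar graph $G$ on $n$ nodes and some $b$ with $b_i\le n$ for all $i$ have $N_\rho(G,b)\ge2^{\kappa n}$.*

*Proof.* (i) Let $|S|>k$. Colour the subgraph induced by $S$ with four colours, and omit a colour class of greatest $b$-weight. The remaining nodes form a cover of $S$ of weight at most $3b(S)/4$. Since $b(S)\ge k+1$, this is at most $\frac32(1+\frac1k)w(S)$. Apply Lemma 2.

(ii) Let $n=2r+2$. Take $r$ disjoint edges, called *pages*, and two further adjacent nodes $u$ and $v$, each joined to all ends of the pages. This graph is planar, since it is a subgraph of the join of an edge and a path. Let

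$$\eta=3-2\rho,\qquad s=\lfloor\sigma(\eta)r\rfloor .$$

Put $b_u=b_v=2s$, and $b_i=2$ for all other nodes.

Take a $\rho$-TDI system of size $N$. For a set $I$ of $s$ pages, let $S$ consist of $u$, $v$ and the $2s$ ends of these pages. Then $w(S)=4s$. By Lemma 1, $S$ has a cover $(Q,\mathcal T)$ whose sets are in the list and whose weight satisfies

$$W\le4\rho s=(6-2\eta)s .$$

Define the loads $\ell_i$ as in the proof of Theorem 5. Since $b$ is even, $W=\sum b_i\ell_i/2$. The loads at the two ends of any edge of $\gamma(S)$ sum to at least 2.

If $\ell_u\ge2$ and $\ell_v\ge2$, then $W\ge4s+2s$, which is impossible. So it may be assumed that $\ell_u\le1$. Then $u\notin Q$, and $u$ lies in at most one member of $\mathcal T$. Let $T$ be that member, or the empty set if there is none.

Suppose $T$ contains $t$ of the $2s$ page ends in $S$. Each of the other $2s-t$ is adjacent to $u$, and so belongs to $Q$. Therefore

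$$W\ge s(\ell_u+\ell_v)+t+2(2s-t)\ge6s-t .$$

It follows that $t\ge2\eta s$. So $T$ is in the list and meets at least $\eta s$ pages of $I$. Since $|T|\le w(T)\le6s$, it meets at most $6s$ pages altogether. Apply Lemma 5 to the sets of pages met by the members of the list. This gives $n^2N\ge2^s$. □
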